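# The RIP for Real Gaussian Matrices in a Complex Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex Gaussian matrices have smaller restricted isometry constants than real ones of the same size. We show that a real Gaussian matrix gains the whole of this advantage when the signals are sparse in the Fourier basis, or in any orthonormal basis whose vectors satisfy $\psi^T\psi=0$. The results are asymptotic. They hold for $k$-sparse signals of length $n$ when $k\ge2$, $n/k\to\infty$, and the number of measurements is at least of order $k\log(n/k)$. In this regime the Fourier basis needs half as many real Gaussian rows as the standard basis to reach a given isometry constant, and no orthonormal basis needs fewer. If $|\psi^T\psi|=c$ for every basis vector and the isometry constant tends to zero, the number of rows is between $1+c^2$ and $2/(2-c)$ times that of the complex matrix. Both factors are best possible.

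**Keywords:** Restricted isometry property, Gaussian matrices, Fourier basis, noncircularity.

## 1 Introduction

In compressive sensing, a $k$-sparse vector $x\in\mathbb C^n$ is observed through $y=Bx$, where $B$ has $m$ rows. The quality of $B$ is commonly measured by the restricted isometry property (RIP) [1]. Put

$$D(x)=\|Bx\|^2-\|x\|^2,\qquad \delta_k^\pm=\max_{\|x\|=1,\ \|x\|_0\le k}\pm D(x). \tag{1}$$

The isometry constant is $\delta_k=\max(\delta_k^+,\delta_k^-)$.

Let $A$ and $A^r$ be complex and real $m\times n$ Gaussian matrices with entries of variance $1/m$. Xu, Wang and Shim [2] compared tail bounds and simulations for the two, and concluded that $\delta_k(A)$ is about $1/\sqrt2$ times $\delta_k(A^r)$. Refined upper bounds for $A^r$ are given in [3, 4]. Sharp asymptotics for fixed or slowly growing $k$ are given in [5, 6].

This comparison takes the signals to be sparse in the standard basis. Gaussian matrices are usually described as universal with respect to the basis [7]. However, the law of $A^r$ is invariant only under real changes of basis, and the Fourier basis is not real. So does the factor $1/\sqrt2$ require a complex matrix, or can a complex basis supply it?

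Let $G$ be an $m\times d$ matrix with independent real $N(0,1)$ entries, and let $\Psi\in\mathbb C^{d\times n}$ be deterministic with orthonormal columns $\psi_j$. We study

$$B=G\Psi/\sqrt m,\qquad C=\Psi^T\Psi . \tag{2}$$

The matrix $C$ is symmetric and $\|C\|\le1$. The choice $\Psi=I$ gives $A^r$ and $C=I$. The choice $\Psi=2^{-1/2}\binom{I}{iI}$ gives $A$ and $C=0$. For the discrete Fourier basis, $C$ is a permutation matrix with at most two nonzero diagonal entries.

Throughout, $m,n,k,\Psi$ vary along a sequence such that

$$k\ge2,\qquad L:=\log(n/k)\to\infty,\qquad h:=kL/m\le h_0, \tag{3}$$

where $h_0$ is any fixed number. "With high probability" means with probability tending to one. Define $\Delta_+(h)>0$ and $\Delta_-(h)\in(0,1)$ by requiring that $\theta=\pm\Delta_\pm(h)$ solve

$$\theta-\log(1+\theta)=h .$$

Then $\Delta_+\ge\Delta_-$, and both are asymptotic to $\sqrt{2h}$ as $h\to0$.

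**Theorem 1.** Assume (3). Suppose there is a set $E$ of at most $\sqrt{nk}$ indices such that $\max_{j\notin E}|\psi_j^T\psi_j|\to0$. Then, with high probability,

$$\delta_k^\pm(B)=(1+o(1))\,\Delta_\pm(h). \tag{4}$$

In particular, a real Gaussian matrix in the Fourier basis has asymptotically the same isometry constants as $A$.

**Theorem 2.** Assume (3). For every $\Psi$, with high probability,

$$(1-o(1))\,\Delta_\pm(h)\le\delta_k^\pm(B)\le(1+o(1))\,\Delta_\pm(2h). \tag{5}$$

The upper bound is attained when $\Psi$ is real.

**Theorem 3.** Assume (3) and $h\to0$. Fix $c\in[0,1]$, and suppose that $|\psi_j^T\psi_j|=c$ for all $j$. Then, with high probability,

$$(1-o(1))\sqrt{2(1+c^2)h}\le\delta_k^\pm(B)\le(1+o(1))\sqrt{\frac{4h}{2-c}}. \tag{6}$$

The lower bound is attained when $C=cI$. The upper bound is attained by an explicit unitary $\Psi$ when $n$ is even and $k\to\infty$.

The values for $A$ and $A^r$ serve as benchmarks, and the upper bound in (5) is the usual union bound. To our knowledge, that bound was the best available for a real Gaussian matrix in the Fourier basis. Theorem 1 halves the number of rows it requires, with no assumption on the off-diagonal entries of $C$.

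The main step splits each sparse vector into a part that behaves as in the complex model and a part that has only half the usual entropy. The splitting adapts Ore's observation that a graph without isolated vertices is dominated by at most half of its vertices [8]. We then use a union bound with two levels, as in generalized random energy models [9]. The lower bounds use a covering argument of the kind found in [10], followed by concentration as in Frieze [11].

## 2 Proof of Theorems 1–3

We fix a small $\eta>0$, pass to the limit (3), and finally let $\eta\to0$. Constants in $O(\cdot)$ may depend on $h_0$ and $c$, and those in $O_\eta(\cdot)$ also on $\eta$. Under (3), $\Delta_\pm(h)\asymp\sqrt h$ and $O_\eta(k/m)=o(h)$. We write $x_P$ for the vector that equals $x$ on $P$ and vanishes elsewhere.

### 2.1 Upper bounds

Let $\mathcal N$ be the set of $k$-sparse vectors of norm at most one with coordinates in $(\eta/\sqrt k)(\mathbb Z+i\mathbb Z)$. A given set of at most $k$ indices supports $e^{O_\eta(k)}$ such vectors. Also,

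$$\sum_{j\le q}\binom nj\le e^{qL+k}\qquad(0\le q\le k). \tag{7}$$

Rounding toward zero moves a $k$-sparse unit vector by at most $\sqrt2\eta$ and does not enlarge its support. Hence

$$\delta_k^\pm\le\max_{x\in\mathcal N}\pm D(x)+3\eta\,\delta_k . \tag{8}$$

**Lemma 1.** Suppose that $|E|\le\sqrt{nk}$ and $|C_{jj}|\le c$ for $j\notin E$. The support of each $x\in\mathcal N$ can be partitioned into sets $P$ and $U$ such that

$$|x_P^TCx_U|\le2\eta,\qquad |x_U^TCx_U|\le c\|x_U\|^2+8\eta. \tag{9}$$

For each $p$, the number of vectors $x_P$ that arise with $|P|=p$ is at most

$$\exp\big(pL/2+O_\eta(k)\big). \tag{10}$$

*Proof.* For $\|y\|\le1$, let $H(y)=\{j:|(Cy)_j|\ge\eta/\sqrt k\}$. Since $\|C\|\le1$, we have $|H(y)|\le k/\eta^2$.

Start with $P=E\cap\operatorname{supp}x$, and let $U$ be the rest of the support. Apply the following steps for as long as one of them is possible.

(a) Suppose that $|x_P^TCx_U|>2\eta$. Let $F=U\cap H(x_P)$. The indices of $U\setminus F$ contribute at most $\eta\|x\|_1/\sqrt k\le\eta$ to this bilinear form, so $\|x_F\|>\eta$. Move $F$ from $U$ to $P$.

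(b) Suppose that $|x_V^TCx_W|>2\eta$ for some disjoint $V,W\subset U$. Choose disjoint $V,W\subset U$ that maximize

$$|x_V^TCx_W|-\frac{\eta}{\sqrt k}\|x_{V\cup W}\|_1 .$$

The maximum exceeds $\eta$, so $\|x_V\|\|x_W\|>\eta$. Deleting $j$ from $V$ lowers the first term by at most $|x_j||(Cx_W)_j|$ and lowers the penalty by $\eta|x_j|/\sqrt k$. Maximality therefore gives $V\subset H(x_W)$. In the same way, $W\subset H(x_V)$. Move $V\cup W$ from $U$ to $P$.

Each step increases $\|x_P\|^2$ by more than $\eta^2$, so there are at most $\eta^{-2}$ steps. When the process ends, the first inequality in (9) holds. For a uniformly random partition $U=V\cup W$,

$$x_U^TCx_U-\sum_{j\in U}C_{jj}x_j^2=4\,\mathbb E\,[x_V^TCx_W].$$

The right side has modulus at most $8\eta$, and $U$ is disjoint from $E$. This gives the second inequality.

To count the vectors $x_P$, first specify the types of the steps and the sizes of the sets involved. There are $e^{O_\eta(k)}$ ways to do so. Then specify the sets in order, each with its coefficients. The coefficients contribute a factor $e^{O_\eta(k)}$ per set.

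- An initial set of size $p_0$ has at most $\binom{|E|}{p_0}\le e^{p_0L/2+k}$ possibilities.
- In step (a), $F$ is a subset of the known set $H(x_P)$. It has at most $2^{k/\eta^2}$ possibilities.
- In step (b), specify the smaller of $V,W$ first. By (7), it has at most $e^{|V\cup W|L/2+k}$ possibilities. The larger set is then a subset of a known set of size at most $k/\eta^2$.

Multiplying these bounds proves (10). ∎

For a random variable $q$, write $\kappa(q)=\log\mathbb E\,e^{q-\mathbb Eq}$. Let $Y$ be a centered complex Gaussian variable, not necessarily circular, with $\mathbb E|Y|^2=s$. Then $|Y|^2$ has the law of $s_1g_1^2+s_2g_2^2$, where $g_1,g_2$ are independent $N(0,1)$ variables and $s_1+s_2=s$. Consequently,

$$\mathbb E\,e^{\tau|Y|^2/2}=(1-\tau s+\tau^2s_1s_2)^{-1/2}\le(1-\tau s)^{-1/2}\qquad(\tau s<1). \tag{11}$$

Also, $\operatorname{Var}|Y|^2=s^2+|\mathbb EY^2|^2$.

**Lemma 2.** Let $Y,Z$ be centered complex variables whose real and imaginary parts are jointly Gaussian. Put $s=\mathbb E|Y|^2$ and $r=\mathbb E|Z|^2$, and suppose that

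$$s+r\le1,\qquad \mathbb E\bar YZ=0,\qquad|\mathbb EYZ|\le2\eta,\qquad|\mathbb EZ^2|\le cr+8\eta .$$

For $t<1$, define

$$\tau=\frac t{1-tr},\qquad q_1=\frac\tau2|Y|^2,\qquad q_2=t|Y+Z|^2-q_1 .$$

If $t$ lies in a fixed compact subset of $(-\infty,1)$, $c\le\eta$, and $\eta$ is small enough, then

$$\kappa(q_1)+\kappa(q_2)\le-t-\log(1-t)+O(\eta t^2). \tag{12}$$

The implied constant depends on the compact set. For every $c\in[0,1]$ and all sufficiently small $|t|$,

$$\kappa(q_1)+\kappa(q_2)\le\frac{t^2}{2-c}+O(\eta t^2+|t|^3). \tag{13}$$

*Proof.* First suppose that $Y$ and $Z$ are independent, with $\mathbb EZ^2=0$ in the case of (12) and $|\mathbb EZ^2|\le cr$ in the case of (13).

For (12), integration over $Z$ gives

$$\mathbb E\big[e^{t|Y+Z|^2}\mid Y\big]=(1-tr)^{-1}e^{\tau|Y|^2}.$$

Thus $\mathbb Ee^{q_2}=(1-tr)^{-1}\mathbb Ee^{q_1}$. By (11),

$$\mathbb Ee^{q_1}\,\mathbb Ee^{q_2}\le\frac1{(1-tr)(1-\tau s)}=\frac1{1-t(r+s)} .$$

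The function $\sigma\mapsto-t\sigma-\log(1-t\sigma)$ is nondecreasing on $[0,1]$. This gives (12) with no error term.

For (13), use $\tau=t+O(t^2)$ and $\kappa(q_j)=\frac12\operatorname{Var}q_j+O(|t|^3)$. Independence gives $\operatorname{Cov}(|Y+Z|^2,|Y|^2)=\operatorname{Var}|Y|^2$. Hence

$$\kappa(q_1)+\kappa(q_2)=\frac{t^2}2\Big(\operatorname{Var}|Y+Z|^2-\tfrac12\operatorname{Var}|Y|^2\Big)+O(|t|^3).$$

The expression in parentheses equals

$$(s+r)^2+|\mathbb EY^2+\mathbb EZ^2|^2-\tfrac12\big(s^2+|\mathbb EY^2|^2\big).$$

Since $|\mathbb EY^2|\le s\le1-r$, it is at most

$$1+2cr(1-r)+c^2r^2\le\frac2{2-c}. \tag{14}$$

In general, the real $4\times4$ covariance matrix $\Gamma$ of $(Y,Z)$ is within $O(\eta)$ of a covariance $\Gamma_0$ of the kind just treated, with the same $s$ and $r$. Each $q_j$ is a quadratic form with a matrix $M$ of norm $O(|t|)$, and

$$\kappa(q_j)=-\tfrac12\log\det(I-2M\Gamma)-\operatorname{tr}M\Gamma .$$

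This formula holds whenever all eigenvalues of $2M\Gamma$ are below one. The condition is open, and it holds on the compact set of pairs $(t,\Gamma_0)$ considered above. So $(I-2M\Gamma)^{-1}$ is bounded on a neighborhood of that set. The derivative of $\kappa(q_j)$ in a direction $\dot\Gamma$ is

$$2\operatorname{tr}\big[(I-2M\Gamma)^{-1}M\Gamma M\dot\Gamma\big]=O(t^2\|\dot\Gamma\|).$$

Passing from $\Gamma_0$ to $\Gamma$ therefore costs $O(\eta t^2)$. ∎

**Proof of the upper bounds.** Split each $x\in\mathcal N$ by Lemma 1. For a row $g^T$ of $G$, the variables $Y=g^T\Psi x_P$ and $Z=g^T\Psi x_U$ satisfy the hypotheses of Lemma 2. Fix $t$, and let $Q_j$ be the sum of $q_j-\mathbb Eq_j$ over the $m$ rows. Then

$$Q_1+Q_2=mtD(x),\qquad \mathbb P\big(Q_j>m\kappa(q_j)+u\big)\le e^{-u}.$$

The variable $Q_1$ depends on $x$ only through $x_P$ and $r$, and $r$ takes at most $k/\eta^2+1$ values. So for $|P|=p$, there are at most $e^{pL/2+O_\eta(k)}$ different variables $Q_1$. By (7), there are at most $e^{pL/2+(k-p)L+O_\eta(k)}$ different variables $Q_2$.

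Apply a separate union bound to each family. With probability at least $1-2e^{-\sqrt{kL}}$, every $x\in\mathcal N$ satisfies

$$Q_1\le m\kappa(q_1)+\tfrac p2L+O_\eta(k)+\sqrt{kL},$$

$$Q_2\le m\kappa(q_2)+\tfrac p2L+(k-p)L+O_\eta(k)+\sqrt{kL}.$$

When these inequalities are added, $p$ cancels:

$$tD(x)\le\kappa(q_1)+\kappa(q_2)+h+o(h). \tag{15}$$

For Theorem 1, take $\theta=\pm\Delta_\pm(h)$ and $t=\theta/(1+\theta)$. Then $|t|\asymp\sqrt h$, the value $t$ stays in a compact subset of $(-\infty,1)$, and

$$-t-\log(1-t)+h=t\theta .$$

By (12) and (15),

$$\pm D(x)\le\Delta_\pm(h)+O(\eta\sqrt h)+o(\sqrt h).$$

Inequality (8) first gives $\delta_k=O(\sqrt h)$, and then gives the upper bound in (4).

For Theorem 3, use (13) in (15) with $t=\pm\sqrt{(2-c)h}$. This gives the upper bound in (6).

The remaining upper bounds need no splitting. A single union bound over $\mathcal N$ gives, with high probability,

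$$tD(x)\le\kappa\big(t|g^T\Psi x|^2\big)+h+o(h). \tag{16}$$

Use (16) with $t/2$ in place of $t$, and apply (11). This yields $tD(x)\le-t-\log(1-t)+2h+o(h)$, which gives the upper bound in (5) as above.

If $C=cI$, the cumulant in (16) is at most $(1+c^2)t^2/2+O(|t|^3)$. Taking $t=\pm\sqrt{2h/(1+c^2)}$ shows that $\delta_k^\pm\le(1+o(1))\sqrt{2(1+c^2)h}$ when $h\to0$. ∎

### 2.2 Lower bounds

For $\varepsilon>0$ and $-1<\theta<1/\varepsilon$, let

$$f_\varepsilon(\theta)=-\frac12\log(1+\theta)-\frac1{2\varepsilon}\log(1-\varepsilon\theta).$$

This function is convex and vanishes at zero. For bounded $\theta$ and small $\varepsilon$,

$$2f_\varepsilon(\theta)=\theta-\log(1+\theta)+O(\varepsilon\theta^2). \tag{17}$$

Consider $\ell\le k$ groups, each made of $N$ pairs of columns of $G$, with all pairs disjoint. A choice $\omega$ of one pair from each group gives an $m\times2\ell$ matrix $\xi_\omega$. For a $2\ell\times2\ell$ matrix $\Theta$ and a set $T$ of groups, $\Theta_T$ denotes the principal submatrix on the corresponding $2|T|$ coordinates.

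**Lemma 3.** Let $w\in\mathbb C^{2\ell}$ be a unit vector. Suppose that for every $\omega$ there is a $k$-sparse unit vector $x$ with $\sqrt m\,Bx=\xi_\omega w$. Fix $\varepsilon\in(0,1)$. Let $\Theta$ be real and symmetric, with spectrum in a fixed compact subset of $(-1,1/\varepsilon)$, and suppose that

$$m\operatorname{tr}f_\varepsilon(\Theta_T)\le|T|\log N\qquad\text{for all }T. \tag{18}$$

Then, with high probability, $\delta_k^\pm\ge\pm w^*\Theta w-o(\sqrt h)$.

*Proof.* Let $\nu$ be the law of an $m\times2\ell$ matrix $\xi$ with independent $N(0,I+\Theta)$ rows. Let $\rho$ be its density with respect to the standard Gaussian law, and let $\rho_T$ be the density of its marginal on $T$. A Gaussian integral gives

$$\mathbb E_\nu\,\rho_T^{\,\varepsilon}=\exp\big(\varepsilon m\operatorname{tr}f_\varepsilon(\Theta_T)\big)\le N^{\varepsilon|T|}.$$

Put $K=2^{(\ell+2)/\varepsilon}$. By Markov's inequality, the bounds $\rho_T\le KN^{|T|}$ hold for all $T$ simultaneously with $\nu$-probability at least $3/4$. By Chebyshev's inequality,

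$$\|\xi w\|^2/m=1+w^*\Theta w+O(m^{-1/2}) \tag{19}$$

with $\nu$-probability at least $1/2$. Let $\mathcal E$ be the intersection of these two events, and set

$$X=N^{-\ell}\sum_\omega(\rho\mathbf 1_{\mathcal E})(\xi_\omega).$$

Then $\mathbb EX=\nu(\mathcal E)\ge1/4$.

At most a fraction $N^{-|T|}$ of the pairs $(\omega,\omega')$ agree exactly on $T$. For such a pair, the two summands are conditionally independent given the shared columns. Their common conditional expectation has mean at most one, and it is bounded by $\rho_T\mathbf 1\{\rho_T\le KN^{|T|}\}$. Their product therefore has expectation at most $KN^{|T|}$. Summing over $T$ gives $\mathbb EX^2\le2^\ell K$. So with probability at least $(16\cdot2^\ell K)^{-1}=e^{-O(k/\varepsilon)}$, some $\xi_\omega$ satisfies (19).

The maximum and the minimum of $\|G\Psi x\|$ over $k$-sparse unit vectors are 1-Lipschitz functions of $G$. Each therefore deviates from its median by more than $u$ with probability at most $2e^{-u^2/2}$ [12].

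Let $\lambda=1+w^*\Theta w$. The probability bound above forces the median of the maximum to be at least $\sqrt{m\lambda}-O(\sqrt{k/\varepsilon})$. Likewise, the median of the minimum is at most $\sqrt{m\lambda}+O(\sqrt{k/\varepsilon})$. Apply concentration once more with $u=(kL)^{1/4}$. Since $\sqrt k+u=o(\sqrt{mh})$, squaring and dividing by $m$ proves the lemma. ∎

The next lemma reduces a general $\Psi$ to independent columns. It uses the paving theorem of Marcus, Spielman and Srivastava [13]: for each $\eta>0$, the indices of any Hermitian matrix $M$ with zero diagonal can be partitioned into $O_\eta(1)$ sets $J$ such that each principal submatrix satisfies $\|M_J\|\le\eta\|M\|$.

**Lemma 4.** There are $n'\ge n/O_\eta(1)$ and $c_0\in\{|C_{jj}|:j\le n\}$ with the following property. Let $B_0$ have the $n'$ independent columns

$$(a\xi_j+ib\xi_j')/\sqrt m,\qquad a=\sqrt{(1+c_0)/2},\quad b=\sqrt{(1-c_0)/2}, \tag{20}$$

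where the $\xi_j,\xi_j'$ are independent standard real Gaussian vectors. Then $B$ and $B_0$ can be coupled so that, with high probability,

$$\delta_k^\pm(B)\ge\delta_k^\pm(B_0)-O(\sqrt{\eta h}).$$

*Proof.* Multiplying columns by phases does not change $\delta_k^\pm$, so assume that $C_{jj}\ge0$. Pave the real and imaginary parts of the off-diagonal part of $C$, and also sort the diagonal entries into intervals of length $\eta$. Some cell $J$ of the common refinement has $n'=|J|\ge n/O_\eta(1)$ and $\|C_J-c_0I\|=O(\eta)$.

The real Gram matrix of $(\operatorname{Re}\Psi_J,\operatorname{Im}\Psi_J)$ is

$$\Gamma=\frac12\begin{pmatrix}I+\operatorname{Re}C_J&\operatorname{Im}C_J\\ \operatorname{Im}C_J&I-\operatorname{Re}C_J\end{pmatrix}.$$

Let $\Gamma_0$ be the same matrix with $c_0I$ in place of $C_J$. Set $\Phi=\Gamma^{1/2}\binom I{iI}$ and $\Phi_0=\Gamma_0^{1/2}\binom I{iI}$. Both have orthonormal columns, and

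$$\|\Phi-\Phi_0\|\le\sqrt2\,\|\Gamma-\Gamma_0\|^{1/2}=O(\sqrt\eta).$$

If $\Xi$ is an $m\times2n'$ standard real Gaussian matrix, then $\Xi\Phi$ has the law of $G\Psi_J$, and $\Xi\Phi_0$ has the law of $\sqrt m\,B_0$.

For each support of size $k$, the real and imaginary parts of the corresponding columns of $\Phi$ and $\Phi_0$ span a real space of dimension at most $4k$. The singular values of $\Xi$ on this space lie within $2\sqrt k+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ [14]. Take $u=2\sqrt{k(L+1)}$ and use (7). With high probability, the form $\Xi^T\Xi/m-I$ has norm $O(\sqrt h)$ on all these spaces, and hence on their complexifications. Its values at $\Phi x$ and $\Phi_0x$ then differ by $O(\sqrt{\eta h})$ for every $k$-sparse unit vector $x$. ∎

**Proof of the lower bounds.** In each application of Lemma 3 below, $\log N=L-O_\eta(1)$.

*Theorems 1 and 2.* By Lemma 4, it is enough to treat $B_0$. Divide its columns into $k$ groups of size $N=\lfloor n'/k\rfloor$. Give the column chosen from group $j$ the coefficient $x_j=e^{i\pi j/k}/\sqrt k$. The resulting vector is $w=(ax_j,\,ibx_j)_{j\le k}$. Since $k\ge2$,

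$$w^Tw=c_0\sum_jx_j^2=0 .$$

So $\Pi=2\operatorname{Re}(ww^*)$ is an orthogonal projection with $\Pi w=w$. Each $\Pi_T$ has spectrum in $[0,1]$ and trace $2|T|/k$.

Take $\Theta=\theta\Pi$ with $\theta=\pm\Delta_\pm((1-\eta)h)$. By convexity and (17),

$$m\operatorname{tr}f_\varepsilon(\Theta_T)\le\frac{2m|T|}kf_\varepsilon(\theta)=\big(1-\eta+O(\varepsilon)\big)|T|L .$$

Thus (18) holds eventually if $\varepsilon$ is a small multiple of $\eta$. Since $w^*\Theta w=\theta$, Lemma 3 gives the lower bound in (5), and hence in (4).

If $\Psi$ is real, $B$ already has the form (20) with $c_0=1$. Take $x_j=1/\sqrt k$ and $\Pi=ww^T$. Now $\operatorname{tr}\Pi_T=|T|/k$, so the same calculation allows $\theta=\pm\Delta_\pm(2(1-\eta)h)$. This completes the proofs of Theorems 1 and 2.

*Theorem 3.* Let $a,b$ be as in (20) with $c_0=c$. For even $n$, define a unitary matrix $\Psi$ by

$$\psi_{2l-1}=ae_{2l-1}+ibe_{2l},\qquad\psi_{2l}=be_{2l-1}-iae_{2l}. \tag{21}$$

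Then $\psi_j^T\psi_j=\pm c$, and the real vector $e_{2l-1}=a\psi_{2l-1}+b\psi_{2l}$ is 2-sparse in this basis.

Fix $r\in(0,1]$, and put

$$s=1-r,\qquad v=1+2csr+c^2r^2,\qquad k_1=\lfloor ks^2/(2v)\rfloor,\qquad k_2=k-2k_1 .$$

If $s>0$, assume that $k\to\infty$. Form $k_1+k_2$ disjoint groups of $N=\lfloor n/(2k)\rfloor$ indices $l$. From each of the first $k_1$ groups choose one vector $\sqrt{s/k_1}\,e_{2l-1}$. From each of the others choose one vector $\sqrt{r/k_2}\,\psi_{2l-1}$. Their sum is a unit vector that is $k$-sparse in the basis (21).

The corresponding vector $w$ is $w_1+w_2+iw_3$, where $w_1,w_2,w_3$ are real and have disjoint supports. Their squared norms are $s$, $r(1+c)/2$ and $r(1-c)/2$. Take

$$\Theta=t\Big[(w_1+w_2)(w_1+w_2)^T-\tfrac12w_1w_1^T+w_3w_3^T\Big],\qquad t=\pm\sqrt{8(1-\eta)h/v}.$$

Direct calculation gives

$$w^*\Theta w=tv/2=\pm\sqrt{2(1-\eta)vh}.$$

Suppose that $T$ contains a fraction $\alpha$ of the groups of the first kind and a fraction $\beta$ of those of the second kind. Then

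$$\begin{aligned}\operatorname{tr}\Theta_T^2&=t^2\Big[\tfrac14\alpha^2s^2+\alpha\beta sr(1+c)+\tfrac12\beta^2r^2(1+c^2)\Big]\\&\le t^2\Big[\tfrac14\alpha s^2+\tfrac12\beta(v-s^2)\Big]=(1+o(1))\frac{t^2v|T|}{2k}.\end{aligned}$$

Since $h\to0$, we have $f_\varepsilon(\theta)=(1+\varepsilon+o(1))\theta^2/4$ on the spectrum of $\Theta_T$. With $\varepsilon=\eta$, the left side of (18) is at most $(1-\eta^2+o(1))|T|L$. Lemma 3 applies, and letting $\eta\to0$ gives

$$\delta_k^\pm\ge(1-o(1))\sqrt{2vh}.$$

The choice $r=1/(2-c)$ gives $v=2/(2-c)$. So the basis (21) attains the upper bound in (6).

The choice $r=1$ gives $v=1+c^2$. It uses only independent columns of the form (20), and it does not need $k\to\infty$. It therefore applies to $B_0$, with $N=\lfloor n'/k\rfloor$. By Lemma 4, the lower bound in (6) holds for every $\Psi$ in Theorem 3. Together with Section 2.1, this completes the proof. ∎

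## 3 Discussion

Fix $\delta\in(0,1)$, and let $m\sim\gamma k\log(n/k)$ with $\gamma$ constant. By Theorems 1 and 2, the threshold for $\delta_k\le\delta$ is

$$\gamma=\frac1{\delta-\log(1+\delta)}$$

for a real Gaussian matrix in the Fourier basis, and twice this value in the standard basis. For $\delta=1/2$, the two thresholds are about $10.6$ and $21.2$. As $h\to0$, the ratio $\delta_k(A)/\delta_k(A^r)$ tends to $1/\sqrt2$, which is the value proposed in [2]. The same ratio separates the Fourier basis from the standard basis for a real matrix.

Summing tail bounds over supports cannot prove Theorem 1. A Fourier support that contains one pair of conjugate frequencies spans a real vector, so its tail probabilities are at least those of a single real Gaussian column. When $k\to\infty$, there are $e^{(1-o(1))kL}$ such supports. A union bound over supports therefore loses the whole factor of two. Lemma 1 recovers it, because coordinates that make a vector noncircular in this way carry only half the entropy.

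The size of the exceptional set in Theorem 1 is sharp in the exponent. Suppose that $k(n/k)^\vartheta$ of the columns are real, with $\vartheta>1/2$ fixed. Theorem 2, applied to these columns alone, gives $\delta_k^\pm\ge(1-o(1))\Delta_\pm(2\vartheta h)$, so (4) fails.

The two factors in Theorem 3 are related by

$$(1+c^2)(2-c)=2-c(1-c)^2 .$$

They agree only at $c=0$ and $c=1$. At those values the diagonal of $\Psi^T\Psi$ determines the isometry constant to first order. For $0<c<1$ it does not. In the basis (21), a sparse vector that mixes single basis vectors with real pairs is distorted more than a vector of either kind alone.

These are first-order results for $n/k\to\infty$. They do not cover $k$ proportional to $n$, and they do not order the isometry constants at a fixed finite size. They concern the RIP, and make no claim about the recovery thresholds of particular algorithms.

## 4 Conclusion

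When $n/k\to\infty$ and $m$ is at least of order $k\log(n/k)$, the advantage of complex Gaussian entries can be supplied by the sparsity basis. A real Gaussian matrix attains the complex isometry constants in the Fourier basis, and in every orthonormal basis with $\psi_j^T\psi_j=0$. It does not improve on them to first order in any orthonormal basis. For small distortion and $|\psi_j^T\psi_j|=c$, the factor it loses in the number of measurements lies between the sharp bounds $1+c^2$ and $2/(2-c)$.
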